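# On the Number of Corruption Levels Needed to Undo Dependency Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering errors leak validation samples into the training set and bias cross-validation. The binomial block bootstrap corrects this bias by measuring the loss at $m$ levels of added corruption and extrapolating to zero. Barnes and Dubrawski proposed versions in which $m$ does not grow with the training size $n$. We determine how small $m$ can be. For a leakage rate $p_0<1/2$ there is a sharp threshold at $m=2np_0$, twice the expected number of leaked samples. With any fixed fraction fewer levels, no estimator is asymptotically better in the worst case than a constant guess. This holds even with exact measurements, adaptive levels and a monotone convex loss curve. Nearer the threshold, with $a=(2np_0-m)^2/n$, the minimax error is exactly $1/2$ for arbitrary curves, of order $a$ for monotone curves, and of order $a^2$ for monotone convex curves. Above the threshold we find the exact exponential rate of decay. Over a Euclidean ball of curves, the minimax error has a closed form in terms of last-passage percolation.

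## 1 Introduction

Suppose a classifier is to be evaluated on new patients, and records are assigned to patients by an imperfect linkage algorithm. Some records of a held-out patient then end up in the training set, and the learner is rewarded for memorizing them. The analyst cannot remove these records, but can add more. The Binomial Block Bootstrap (B3) of Barnes and Dubrawski [1] measures the loss at several inflated leakage rates and solves a linear system for the loss at rate zero, the out-of-cluster (OOC) loss.

Each row of this system is a corruption level with its own batch of training runs, and exact recovery uses $n+1$ rows. In [2], the same authors give conditions for the loss to be monotone and convex in the amount of leakage. They also shrink the system to constant size, using basis functions or a matrix sketch. We ask how far any such reduction can go.

The system can be reduced from $n+1$ rows to about $2np_0$, and no further. Monotonicity and convexity affect only the second-order term. At accuracy $\varepsilon$, monotonicity saves $\Theta(\varepsilon^{1/2}\sqrt n)$ levels, and the two properties together save $\Theta(\varepsilon^{1/4}\sqrt n)$.

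Section 2 sets up the problem and Section 3 states the matching bounds. Section 4 applies them to the estimators of [2] and gives the exact formula. Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Problem Statement

We use the unidirectional model of [2] with known $p_0$. Let $e_j$ be the expected validation loss when $j$ of the $n$ training samples come from the validation distribution. The target is $e_0$. At corruption level $q\in[p_0,1]$, the bootstrap average converges to
$$b_e(q)=\sum_{j=0}^n e_j\binom nj q^j(1-q)^{n-j}.$$

An *$m$-level estimator* is a deterministic procedure that chooses $m\le n$ levels in $[p_0,1]$, possibly adaptively, receives the exact values of $b_e$ there, and outputs $\hat e_0$. Exact values correspond to unlimited resampling, as in the sketching guarantee [2, Theorem 5.2]. For a class $\mathcal E$ of curves, define
$$R_m(\mathcal E)=\inf_{\text{$m$-level estimators}}\ \sup_{e\in\mathcal E}|\hat e_0-e_0|.$$

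We consider $\mathcal E_{\rm all}=[0,1]^{n+1}$, its nonincreasing members $\mathcal E_{\rm mon}$, and its nonincreasing convex members $\mathcal E_{\rm cvx}$. Guessing $1/2$ has error $1/2$ on each class.

Every curve in $\mathcal E_{\rm mon}$ comes from a learner that is optimal under its training distribution in the sense of [2]. Take hypotheses $f_0,\dots,f_n$ with validation and training losses
$$\ell_{\mathcal V}(f_j)=e_j,\qquad \ell_{\mathcal T}(f_j)=\sum_{i<j}\frac{2i+1}{2n-2i-1}(e_i-e_{i+1}).$$
Passing from $f_i$ to $f_{i+1}$ changes $(n-j)\ell_{\mathcal T}+j\ell_{\mathcal V}$ by a nonnegative multiple of $2i+1-2j$. Hence $f_j$ minimizes this mixture.

Throughout, $p_0\in(0,1/2)$ is fixed. The positive constants $c,C$, and those implied by $\asymp$, $O$ and $\Theta$, may depend on $p_0$. In Section 3, $n$ is sufficiently large.

## 3 Theoretical Limits

Our main result gives the error below the threshold under each shape constraint.

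**Theorem 3.1.** *Let $m\le 2np_0-n^{1/3}\log n$ and $a=(2np_0-m)^2/n$. Then*
$$R_m(\mathcal E_{\rm mon})\asymp\min(1,a),\qquad R_m(\mathcal E_{\rm cvx})\asymp\min(1,a^2).$$
*Moreover, $R_m(\mathcal E_{\rm cvx})\ge\frac12-Ce^{-ca}$.*

*Proof.* See Appendix A.2.

**Remark.** For large $a$, the proof produces two convex curves that give identical measurements. One is close to $0$ everywhere. The other has $e_0=1$ and falls close to $0$ once a single record leaks, as it would for a learner that memorizes patients.

Without a shape constraint, the error is exactly trivial throughout this range.

**Theorem 3.2.** *If $m\le 2np_0-Cn^{1/3}$, then $R_m(\mathcal E_{\rm all})=\frac12$.*

*Proof.* See Appendix A.3.

Above the threshold the three classes behave alike. Put $w=p_0/(1-p_0)$, $N=n-m+1$, and
$$I_m=\max_{0\le t<\log(1/w)}\Big(nt-N\log\frac{e^t-w}{1-we^t}\Big).$$

**Theorem 3.3.** *Fix $\mu<1$, and let $2np_0+n^{1/3}\log n\le m\le\mu n$. For each of the three classes,*
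$$\log R_m(\mathcal E)=-I_m+O_\mu(\log n).$$
*If also $m-2np_0=o(n)$, then*
$$I_m\sim\frac23\,\frac{(m-2np_0)^{3/2}}{\sqrt{np_0(1-p_0)(1-2p_0)}}.$$

*Proof.* See Appendix A.4.

**Remark.** For $n^{-1/4}\le\varepsilon\le1/4$, these theorems give the least number of levels that guarantees error $\varepsilon$.

| Assumption on the curve | Levels needed |
|---|---|
| none | $2np_0\pm O(n^{1/3}\log n)$ |
| monotone | $2np_0-\Theta(\varepsilon^{1/2}\sqrt n)$ |
| monotone and convex | $2np_0-\Theta(\varepsilon^{1/4}\sqrt n)$ |

## 4 Consequences for Scalable Estimators

### 4.1 Basis Functions and Sketches

Theorem 3.1 allows arbitrary processing of the bootstrap averages. It therefore covers every basis, grouping of columns and regularizer. Any system with at most $(2-\eta)np_0$ rows, for fixed $\eta>0$, has worst-case error $\frac12-e^{-\Omega(n)}$ on monotone convex curves. The guarantees in [2, Theorems 5.1 and 5.2] concern square systems, so there the same limit applies to the number of unknowns. Constant-size estimators may work well on particular curves, but monotonicity and convexity cannot guarantee this.

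### 4.2 Placement of the Levels

Our upper bounds use levels clustered at $p_0$. Equivalent information comes from a simple experiment: for $k=0,\dots,m-1$, train on exactly $k$ validation samples and $n-k$ samples from the contaminated training distribution (Appendix A.1). Spreading the levels evenly is much worse when $p_0$ is small.

**Theorem 4.1.** *Use $m\ge2$ evenly spaced levels from $p_0$ to $1$. Suppose $r=\frac\pi n\max\{m-\frac12,\frac1{2p_0}\}<1$. Then every estimator has worst-case error at least $\frac12$ on $\mathcal E_{\rm all}$, and at least*
$$\Big(2+\frac{16r^2}{(1-r^2)^2}\Big)^{-1}$$
*on $\mathcal E_{\rm cvx}$.*

*Proof.* See Appendix A.5.

**Remark.** Once $np_0>\pi/2$, an even grid needs at least $n/\pi$ levels for arbitrary curves, however small $p_0$ is. The timing study in [2] uses ten levels. If these are evenly spaced and $p_0=0.1$, the worst-case error on convex curves exceeds $0.26$ at $n=100$ and $0.49$ at $n=1000$.

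### 4.3 Connection to Last-Passage Percolation

Give the sites of an $N\times N$ grid independent weights, equal to $k\ge0$ with probability $(1-w^2)w^{2k}$. Let $G$ be the largest total weight of an up-right path between opposite corners.

**Theorem 4.2.** *For all $1\le m\le n$ and every closed Euclidean ball $\mathcal E\subset\mathbb R^{n+1}$ of radius $\rho$,*
$$R_m(\mathcal E)=\rho\,\sqrt{\mathbb P(G=m\mid G\le m)}.$$

*Proof.* See Appendix A.6.

**Remark.** Johansson [3] showed that $G$ is about $2Nw/(1-w)$, with Tracy–Widom fluctuations of order $N^{1/3}$. Setting this value equal to $m$ gives $m=2(n+1)p_0$, which is the threshold of Section 3.

## 5 Previous Work

The model and the B3 estimator come from [1]. The shape constraints and reduced systems come from [2]. We know of no earlier lower bound on the number of levels needed for approximate recovery.

The closest mathematical work bounds the probability that none of $n$ events occurs when the events are only $k$-wise independent. Benjamini, Gurel-Gurevich and Peled [4] studied this through the classical moment problem, with refinements in [5, 6]. Its Poisson form is Selberg's model sieve problem [7], in which Brady [8] found a cube-root correction. The constant $2$ appears in that literature, and one can deduce from [4, Theorem 23] that $2np_0+O(\sqrt{n\log(1/\varepsilon)})$ clustered levels suffice. Those problems constrain a perturbation of the binomial law from one side only, so their extremal examples need not give bounded, monotone or convex loss curves. Theorem 3.3 replaces the excess $\sqrt{n\log(1/\varepsilon)}$ by $O(n^{1/3}\log n)$ at any inverse-polynomial accuracy. Theorem 3.1 shows that shape constraints allow recovery strictly below $2np_0$.

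Several tools are borrowed. The reduction to indistinguishable pairs is standard in optimal recovery [9], and Lemma A.1 is a total positivity argument in the tradition of [10]. Combining linear programming duality with complex analysis follows work on population recovery [11, 12]. The filter in Lemma A.4 is inspired by the use of Beurling–Malliavin multipliers for Toeplitz kernels [13]. Coefficients of powers of a Blaschke factor are studied in [14]. The exponent $I_m$ corresponds to the upper-tail rate in [3], and Theorem 4.2 rests on the distribution formula proved there.

## 6 Conclusion

Extrapolating away leakage from bootstrap averages takes about two corruption levels per leaked sample. Monotonicity and convexity each reduce this number, by amounts that we have determined up to constants. Our results concern deterministic designs and exact averages, and the upper bounds make no claim about the number of resamples needed to control Monte Carlo error.

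## Appendix A: Proofs

### A.1 Preliminaries

Write $p=p_0$. For a power series $g=\sum g_jz^j$, let $\langle u,g\rangle=\sum_{j=0}^nu_jg_j$. Then $b_u(q)=\langle u,(1-q+qz)^n\rangle$.

Let $U$ be the space of $u\in\mathbb R^{n+1}$ for which $b_u$ vanishes to order at least $m$ at $p$. Its orthogonal complement $W$ is spanned by $(z-1)^k(1-p+pz)^{n-k}$ for $k<m$. By counting dimensions, $W$ consists of all polynomials of degree at most $n$ divisible by $(1+wz)^N$. Another basis is $z^k(1-p+pz)^{n-k}$ for $k<m$, which gives the experiment of Section 4.2.

The divisibility condition shows that $U$ is spanned by the sequences $j^k(-1/w)^j$ for $k<N$. So $U$ consists of the vectors
$$u_j=(-1)^jy(n-j),\qquad y\in\mathcal Y:=\{(w^xQ(x))_{x\ge0}:\deg Q<N\}.\tag{1}$$
The space $\mathcal Y$ is closed under $y\mapsto y(\cdot+1)$. Its generating functions $Y(z)=\sum_x y(x)z^x$ are exactly the functions $S(z)/(1-wz)^N$ with $\deg S<N$.

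Let $\beta_v(z)=(z-v)/(1-vz)$, which has modulus $1$ on the unit circle, and put $\beta=\beta_w$. Define
$$\Phi(\zeta)=\log\beta(e^\zeta)=\zeta+2\sum_{k\ge1}\frac{w^k}{k}\sinh k\zeta .$$
This function is odd, with $\Phi'(0)=1/(1-2p)$ and $\Phi'''(0)=2p(1-p)/(1-2p)^3$. Set
$$K=2np-m,\qquad x_*=N\Phi'(0),\qquad D=x_*-n=\frac{K+1}{1-2p}.$$

Fix $0<t_0<\log(1/w)$. For $\zeta=t+i\theta$ with $0\le t\le t_0$ and $|\theta|\le\pi$,
$$|\Phi'(\zeta)-\Phi'(0)|\le C|\zeta|^2,\qquad \operatorname{Re}\Phi(\zeta)\le\Phi(t)-ct\theta^2.\tag{2}$$
The first bound is Taylor's theorem. The second follows from $|\beta(z)|^2=1+(1-w^2)(|z|^2-1)/|1-wz|^2$.

The first lemma lets us compare any design with the one clustered at $p$.

**Lemma A.1.** *Suppose $b_u$ vanishes at $q_1,\dots,q_m\in(0,1)$, counted with multiplicity, and let $q_i\le q_i'\le1$. Then some $u'$ has $u_0'=u_0$, $|u_j'|\le|u_j|$ for all $j$, and $b_{u'}(q_i')=0$ for all $i$.*

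*Proof.* By compactness we may assume all $q_i'<1$. The substitution $s=q/(1-q)$ turns these zeros of $b_u$ into positive zeros of $F(s)=\sum_j\binom nju_js^j$. It suffices to move one zero $s_i$ to $s_i'>s_i$, keeping the others with their multiplicities.

We use the following consequence of Descartes' rule. A nonzero polynomial with $k$ positive zeros has at least $k+1$ terms. If it has exactly $k+1$, they alternate in sign and there are no further positive zeros.

Every vector in a subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree with it in sign [15]. We may therefore assume $u$ is support-minimal among vectors with the prescribed zeros. If $u_0=0$, take $u'=0$. Otherwise normalize $F(0)=1$.

Any $m+1$ exponents support a nonzero polynomial with $m$ prescribed zeros, so $F$ has exactly $m+1$ terms. Let $\tilde F$ have the same exponents, the new zeros, and $\tilde F(0)=1$. Put $P=\prod_{k\ne i}(1-s/s_k)$. Then $\tilde F/P>0$ on $[0,s_i')$, so $(F-\tilde F)/P$ is negative at $s_i$.

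The polynomial $F-\tilde F$ has at most $m$ terms and has the $m-1$ zeros of $P$. Hence it has $m$ alternating terms, and $(F-\tilde F)/P<0$ on $(0,\infty)$. Its lowest coefficient is thus negative, as is that of $\tilde F-1$. So no coefficients cancel in $F=\tilde F+(F-\tilde F)$, which proves the claim. ∎

**Lemma A.2.** *For compact $\mathcal E$,*
$$R_m(\mathcal E)\le\tfrac12\max\{e_0-e_0':e,e'\in\mathcal E,\ e-e'\in U\}.\tag{3}$$
*Conversely, let $u\in U$ have $u_0=1$, and put $\eta_0=\sum_{j\ge1}|u_j|$ and $\eta_1=\sum_{j\ge1}j|u_j|$. Then*
$$R_m(\mathcal E_{\rm all})\ge\frac1{2\|u\|_\infty},\qquad R_m(\mathcal E_{\rm mon})\ge\frac1{2+4\eta_0},\qquad R_m(\mathcal E_{\rm cvx})\ge\frac1{2+8\eta_1}.\tag{4}$$

*Proof.* For (3), use $m$ distinct levels tending to $p$, and output the midpoint of the range of consistent values of $e_0$. By Rolle's theorem, any limit of indistinguishable pairs has its difference in $U$. Compactness gives (3).

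For (4), run the estimator on a reference curve specified below. Apply Lemma A.1 with all $q_i=p$ and with $q_i'$ the levels it chooses. Adding a multiple of $u'$ to the reference then changes no answer. For $\mathcal E_{\rm all}$, use the constant reference $\frac12$ and the curves $\frac12\pm u'/(2\|u\|_\infty)$.

For the other classes, let $\bar u_j=|u_j|$ for $1\le j\le n$ and $\bar u_j=0$ otherwise. Extend $u'$ by zero. Define, respectively,
$$v_j=\sum_{k\ge j}(\bar u_k+\bar u_{k+1}),\qquad v_j=\sum_{k\ge1}(\bar u_{k-1}+2\bar u_k+\bar u_{k+1})(k-j)_+ .$$
In the first case $v_0=2\eta_0$, and both $v$ and $v+u'$ are nonincreasing. In the second case $v_0=4\eta_1$, and both are convex. All these sequences are eventually zero, so all are nonnegative and nonincreasing.

Use the reference $v/(1+v_0)$, which does not depend on $u'$. The curve $(v+u')/(1+v_0)$ lies in the same class, and their values at $0$ differ by $1/(1+v_0)$. ∎

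### A.2 Proof of Theorem 3.1

Here $K\ge n^{1/3}\log n$, $D\asymp K$ and $N\asymp n$. The lower bounds rest on the fact that members of $W$ are small near $-1$.

**Lemma A.3.** *Let $\sqrt{K/n}\le d\le1$. Suppose $g\in W$ satisfies $|g(z)|\le M\big(1+\frac d{1-|z|}\big)^2$ for $|z|<1$. Then $|g(d-1)|\le CMe^{-ca/d}$.*

*Proof.* Put $f(z)=g(-z)$, and let $M_1$ be its maximum modulus on the unit circle. Since $\deg f\le n$, comparison with the circle of radius $n/(n+1)$ gives $M_1\le Cn^2M$.

The function $z^{-n}f\beta^N$ is analytic on $|z|\ge1$, including at infinity. By the maximum principle and (2), for $\zeta=t+i\theta$ with $0\le t\le t_0$,
$$|f(e^\zeta)|\le M_1e^{nt-N\operatorname{Re}\Phi(\zeta)}\le M_1e^{-t(D-Cn|\zeta|^2)}.$$
Take $\delta=c\sqrt{K/n}$ with $c$ small. On $|\zeta|\le\delta$, the subharmonic function $\log(|f(e^\zeta)|/M_1)$ is at most $-Dt_+/2$. By Poisson's inequality it is at most $-cD\delta$ on $|\zeta|\le\delta/2$. Since $D\delta\ge c\log^{3/2}n$, we can absorb the factor $Cn^2$ and obtain
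$$|f(e^\zeta)|\le Me^{-cD\delta}\qquad(|\zeta|\le\delta/2).\tag{5}$$

Now consider the circle $z=1-\frac{3d}4+\frac{3d}4e^{i\varphi}$, $|\varphi|\le\pi$. On it $1-|z|\ge cd\varphi^2$. So $\log(|f|/M)\le2\log(1+C/\varphi^2)$, which is integrable. On the arc $|\varphi|\le\delta/(4d)$, the bound (5) applies. The Poisson kernel of this circle at the point $1-d$ lies between $\frac12$ and $2$. Therefore
$$\log\big(|f(1-d)|/M\big)\le C-cD\delta^2/d .$$
Finally, $D\delta^2\asymp a$. ∎

The upper bounds use a filter that nearly annihilates $U$.

**Lemma A.4.** *If $a\le1$, there is a real power series $h$ such that*

1. *$|\langle u,h\rangle|+|\langle u,h^2\rangle|\le n^{-2}$ for all $u\in U$ with $\|u\|_\infty\le1$;*
2. *every coefficient of $(1-h)/(1-z)$ has modulus at most $Ca$;*
3. *$|\langle\mathbf 1,(1-h)^2\rangle|\le Ca^2$.*

*Proof.* For a constant $A\ge2$ chosen below, put
$$\delta=A\sqrt{D/n},\qquad r=\lceil8D\delta\rceil,\qquad \omega(z)=\frac{1+e^{-\delta}z}{1+e^{-2\delta}z},\qquad h=\omega^r.$$
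Then $\delta\to0$, $D\delta\to\infty$ and $r\delta\asymp a$. The map $\omega$ sends $|z|\le e^\delta$ onto the disc with diameter $[0,2/(1+e^{-\delta})]$. Hence
$$|\omega(z)|^k\le e^{k\delta}\le C\qquad(|z|\le e^\delta,\ 0\le k\le2r).\tag{6}$$

*Property 1.* Let $k\in\{r,2r\}$, so that $8D\delta\le k\le20D\delta$. Let $y$ correspond to $u$ as in (1), and put
$$\tilde Y(z)=\omega(-z)^kY(z)=\sum_x\tilde y(x)z^x.$$
Then $\tilde y(n)=\langle u,\omega^k\rangle$. By (6), the coefficients of $\omega^k$ are bounded, so $\sum_{x<n}|\tilde y(x)|\le Cn^2$.

Let $\Lambda=\beta^N(\beta_{e^{-2\delta}}/\beta_{e^{-\delta}})^k$. The quotient
$$\frac{\tilde Y}{\Lambda}=\frac{S(z)\,(z-e^{-\delta})^k}{(z-w)^N(z-e^{-2\delta})^k}$$
is analytic on $|z|\ge1$, including at infinity. Since $|\Lambda|=1$ on the unit circle, $|\tilde Y|\le\|\tilde y\|_1|\Lambda|$ outside it.

To bound $\Lambda$, let $\psi(\zeta)$ be the logarithmic derivative in $\zeta$ of $(\beta_{e^{-2\delta}}/\beta_{e^{-\delta}})(e^\zeta)$:
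$$\psi(\zeta)=\frac{\sinh2\delta}{\cosh2\delta-\cosh\zeta}-\frac{\sinh\delta}{\cosh\delta-\cosh\zeta}.$$
This function is even, is $O(1/\delta)$ on $|\operatorname{Re}\zeta|\le\delta/2$, and has $\psi(0)=-1/\sinh\delta\le-1/(2\delta)$. By the Schwarz lemma, $|\psi(\zeta)-\psi(0)|\le C|\zeta|^2/\delta^3$ on that strip. Integrate from $i\theta$ to $t+i\theta$ and use (2). For $0<t\le\delta/2$ and $|\theta|\le\pi$, this gives
$$\frac{\log|\Lambda(e^{t+i\theta})|-nt}{t}\le D+C_1nt^2-c_1n\theta^2-\frac k{2\delta}+\frac{C_1k}{\delta^3}(t^2+\theta^2),$$
where $C_1\ge1$ and $c_1>0$ do not depend on $A$.

Since $k/\delta^3\le20n/A^2$, we can fix $A$ so that $C_1k/\delta^3\le c_1n$. Take $t^2=D/((C_1+c_1)n)$. The right side is then at most $D+D-4D=-2D$. Cauchy's estimate yields
$$|\tilde y(x)|\le\|\tilde y\|_1\,e^{-2Dt}e^{-t(x-n)}.$$
As $Dt\ge c\log^{3/2}n$, the sum of these terms over $x\ge n$ is at most $\frac12\|\tilde y\|_1$. Hence $\|\tilde y\|_1\le Cn^2$, and $|\tilde y(n)|\le Cn^2e^{-2Dt}\le\frac12n^{-2}$.

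*Property 2.* On the unit disc, $|\omega-1|\le C\delta/|1+z|$ and $|\omega'|\le C\delta/|1+z|^2$. Together with (6), these give
$$|h-1|\le\frac{Ca}{|1+z|},\qquad |h'|\le\frac{Ca}{|1+z|^2}.$$
On $|z-1|\le1$ we have $|\omega-1|\le C\delta$, and so $|h-1|\le Ca$.

Let $T(z)=(h(1)-h(z))/(1-z)$. Then $|T(0)|\le Ca$, and $|T'(z)|\le Ca/|1+z|^2$ on the unit disc. The latter follows from Cauchy's estimate when $|z-1|\le\frac12$, and from the quotient rule elsewhere. Cauchy's formula for $T'$ on $|z|=j/(j+1)$ now gives $j|T_j|\le Caj$. The $j$th coefficient of $(1-h)/(1-z)$ is $T_j+1-h(1)=O(a)$.

*Property 3.* The coefficients of $(1-h)^2$ sum to $(1-h(1))^2=O(a^2)$. By (6), those beyond index $n$ contribute $O(e^{-\delta n}/\delta)=O(a^2)$. ∎

*Proof of Theorem 3.1.*

**Lower bounds.** For positive weights $\lambda_j$, linear programming duality gives
$$\min_{u\in U,\ u_0=1}\ \sum_{j\ge1}\lambda_j|u_j|=\max\{g_0:g\in W,\ |g_j|\le\lambda_j\text{ for }j\ge1\}.$$

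First take $\lambda_j=j$. Lemma A.3, with $d=1$ and $M=|g_0|+1$, gives $|g_0|\le C(|g_0|+1)e^{-ca}$. So once $a$ exceeds a constant $a_0$, some $u$ has $\eta_1\le Ce^{-ca}$. By (4), $R_m(\mathcal E_{\rm cvx})\ge1/(2+Ce^{-ca})$. This proves all the lower bounds for $a>a_0$. Enlarging $C$ makes the bound $\frac12-Ce^{-ca}$ valid for every $a$.

For $a\le a_0$, take $\lambda_j=1+dj$ with $d=\kappa a$ and $\kappa$ a small constant. For large $n$ we have $\sqrt{K/n}\le d\le1$. Any feasible $g$ satisfies
$$|g(z)-g_0|\le\frac1{1-|z|}+\frac d{(1-|z|)^2}.$$
Lemma A.3 therefore applies with $M=|g_0|+1/d$, and
$$|g_0|\le\frac2d+|g(d-1)|\le\frac2d+C\Big(|g_0|+\frac1d\Big)e^{-c/\kappa}.$$
For small $\kappa$ this gives $|g_0|\le5/d$. Thus some $u$ has $\eta_0\le C/a$ and $\eta_1\le C/a^2$. Now (4) gives the lower bounds $ca$ and $ca^2$.

**Upper bounds.** We may assume $a\le1$. Let $u=e-e'\in U$, with $e,e'$ in the class. By Property 1,
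$$u_0=\langle u,1-h\rangle+O(n^{-2})=\langle u,(1-h)^2\rangle+O(n^{-2}),$$
and $n^{-2}\le a^2$.

A curve in $\mathcal E_{\rm mon}$ is a nonnegative combination, of total weight at most $1$, of the steps $\mathbf 1_{j\le k}$. Pairing a step with $1-h$ gives a coefficient of $(1-h)/(1-z)$. So $|u_0|\le Ca$ by Property 2.

A curve in $\mathcal E_{\rm cvx}$ is such a combination of $\mathbf 1$ and the hinges $(1-j/k)_+$ for $1\le k\le n$. Pairing a hinge with $(1-h)^2$ gives
$$\frac1k\,[z^{k-1}]\Big(\frac{1-h}{1-z}\Big)^2=O(a^2),$$
again by Property 2. Property 3 handles $\mathbf 1$. So $|u_0|\le Ca^2$. Both upper bounds now follow from (3). ∎

### A.3 Proof of Theorem 3.2

It suffices to find a nonzero $y\in\mathcal Y$ whose modulus is maximized at some $\hat x\ge n$. The shift $y(\cdot+\hat x-n)/y(\hat x)$ then gives $u\in U$ with $u_0=\|u\|_\infty=1$, and (4) applies.

Let $L=\lceil n^{1/3}\rceil$, and put
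$$H=\frac{(1+\beta+\dots+\beta^{L-1})^3}{1-wz},\qquad Y=\beta^{N-3L}H.$$
Then $Y$ generates some $y\in\mathcal Y$.

On $z=e^{i\theta}$ we have $|\beta-1|\asymp|\theta|$. With $\ell(\theta)=\min(L,1/|\theta|)$, it follows that $|H|\le C\ell^3$ and $|H'|\le CL^2\ell^2$, while $|H|\ge cL^3$ for $|\theta|\le c/L$. So in $L^2$ of the circle,
$$\|\theta H\|\le CL^{-1}\|H\|,\qquad\|\theta^2H\|\le CL^{-2}\|H\|,\qquad\|H'\|\le CL\|H\|.$$
By (2), $|zY'-x_*Y|\le C(n\theta^2+L)|H|+|H'|$. Normalize $\|y\|_2=1$ and set $y(-1)=0$. Parseval's identity gives
$$\sum_x(x-x_*)^2y(x)^2\le CL^2,\qquad\sum_x\big(y(x)-y(x-1)\big)^2\le CL^{-2}.$$

The first bound and Chebyshev's inequality show that $\max_x y(x)^2\ge c/L$. For $x<x_*$, telescoping and Cauchy–Schwarz give
$$y(x)^2\le\frac CL\Big(\sum_{k\le x}y(k)^2\Big)^{1/2}\le\frac C{x_*-x}.$$
Every maximizer therefore satisfies $\hat x\ge x_*-CL$. This is at least $n$ once $K$ exceeds a sufficiently large multiple of $n^{1/3}$. ∎

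### A.4 Proof of Theorem 3.3

Constants here may depend on $\mu$. The maximizer $t$ in $I_m$ solves $N\Phi'(t)=n$. Since $N\ge(1-\mu)n$, it is at most some fixed $t_0<\log(1/w)$. On $[0,t_0]$ we have $\Phi''(s)\asymp s$. Hence $t^2\asymp(n-x_*)/n$, and
$$I_m=N\int_0^ts\,\Phi''(s)\,ds\asymp nt^3\ge c\log^{3/2}n.$$

**Upper bound.** Let $y\in\mathcal Y$ satisfy $|y|\le1$ on $\{0,\dots,n\}$. The function $Y/\beta^N$ is analytic on $|z|\ge1$, including at infinity. The maximum principle, (2) and Cauchy's estimate give
$$|y(x)|\le\|y\|_1e^{-I_m}e^{-t(x-n)}.$$
The sum over $x\ge n$ is at most $\frac12\|y\|_1$, so $\|y\|_1\le2n$. By (3), $R_m(\mathcal E_{\rm all})\le ne^{-I_m}$.

**Lower bound.** Take $Y=(\beta^N-\beta(0)^N)/z$. It generates some $y\in\mathcal Y$ with $|y|\le1$, and
$$y(n)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{N\Phi(t+i\theta)-(n+1)(t+i\theta)}\,d\theta .$$
With $V=N\Phi''(t)\asymp nt$, the exponent equals $-I_m-t-i\theta-V\theta^2/2+O(n|\theta|^3)$. Substitute $\theta=v/\sqrt V$. We have $V\to\infty$ and $nV^{-3/2}\to0$, and (2) supplies a Gaussian majorant. Dominated convergence gives
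$$y(n)\sim\frac{e^{-I_m-t}}{\sqrt{2\pi V}}.$$
The vector $u$ corresponding to $y/y(n)$ has $\eta_1\le Cn^{5/2}e^{I_m}$. By (4), $R_m(\mathcal E_{\rm cvx})\ge cn^{-5/2}e^{-I_m}$.

**Asymptotics.** If $m-2np=o(n)$, then $t\to0$ and $N\sim(1-2p)n$. With $\tau=t/(1-2p)$,
$$nt-N\Phi(t)=(m-1-2np)\tau-\tfrac13(1+o(1))\,np(1-p)(1-2p)\,\tau^3.$$
Maximizing over $\tau$ gives the stated formula. ∎

### A.5 Proof of Theorem 4.1

Take $u_j=r^j\cos(\pi j/2)$. Then $u_0=\|u\|_\infty=1$ and $\eta_1\le2r^2/(1-r^2)^2$. The polynomial
$$\sum_j\binom nju_js^j=\operatorname{Re}(1+irs)^n$$
vanishes at $s_k=r^{-1}\tan\varphi_k$, where $\varphi_k=(k-\frac12)\pi/n$.

The $k$th grid level $q_k$ satisfies $\varphi_k\le rq_k$, because both sides are affine in $k$ and the inequality holds at $k=1$ and $k=m$. Hence
$$0<s_k\le r^{-1}\tan(rq_k)\le\tan q_k\le\frac{q_k}{1-q_k}.$$
Lemma A.1 moves these $m$ zeros onto the grid. The pairs constructed in Lemma A.2 then give both bounds. ∎

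### A.6 Proof of Theorem 4.2

Apply (3) for the upper bound. For the lower bound, run the estimator on the center of the ball, and perturb the center by $\pm u'$ from Lemma A.1. Together with (1), this gives
$$R_m(\mathcal E)^2=\rho^2\max\Big\{y(n)^2:y\in\mathcal Y,\ \sum_{x=0}^ny(x)^2\le1\Big\}.$$
Put $v_x=w^x(1,x,\dots,x^{N-1})^\top$ and $V_k=\sum_{x=0}^kv_xv_x^\top$. By Cauchy–Schwarz and the matrix determinant lemma, the maximum equals
$$v_n^\top V_n^{-1}v_n=1-\frac{\det V_{n-1}}{\det V_n}.$$
The Cauchy–Binet formula gives
$$\det V_k=\sum_{0\le x_1<\dots<x_N\le k}\ \prod_{i<j}(x_i-x_j)^2\prod_iw^{2x_i}.$$
Johansson's formula [3, Proposition 1.3, with $M=N$ and $q=w^2$] states that this sum equals $\mathbb P(G\le k-N+1)$ times a positive constant independent of $k$. Since $n-N+1=m$, the maximum is
$$1-\frac{\mathbb P(G\le m-1)}{\mathbb P(G\le m)}=\mathbb P(G=m\mid G\le m).\qquad∎$$
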